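\documentclass[a4paper,12pt]{article}

\usepackage{enumitem}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{proposition}[theorem]{\sc Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\eps}{\varepsilon}
\newcommand{\Eopt}{E^{\mathrm{opt}}}
\newcommand{\Min}{M_{\mathrm{in}}}
\newcommand{\Mout}{M_{\mathrm{out}}}

\title{When No Order Works: The Limits of Graph Diffusion Similarity
on Sparse Clustered Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Wang, Saniee, Kennedy and White measure similarity by $k$ rounds of a random
walk between objects and features, and ask how the best order $k$ depends on
sparsity. We study this question asymptotically, in the worst case over
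clustered data. The data have a fixed number $c$ of classes of comparable sizes,
a ratio of smallest to largest row sum at least a fixed $\rho>0$, and sparsity
at most $\sigma\to\infty$. One round leaves a class with probability at most
$\phi\to0$, and the $(c+1)$st eigenvalue is at most a fixed $\lambda<1$. Put
$k_*=\log\sigma/(4\sqrt{1-\lambda}\,\artanh\sqrt{1-\lambda})$.
We show that, up to factors $1\pm\eps$ in the endpoints, the reversed similarity
attains the optimal error curve at all orders between $k_*$ and $1/\phi$, and the
forward similarity at all orders between $k_*$ and $\rho/\phi$.
Our main result is a matching lower bound: for $\lambda=4(D-1)/D^2$, with
$D\ge3$ any integer, none of these endpoints can be improved.
For these $\lambda$ and any fixed value of $\phi k_*$ above $1$, there are data
sets with many classes on which every order, and every non-negative mixture of
orders, has error arbitrarily close to $1$ on small neighborhoods, while the
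leading eigenvectors of the same walk give error tending to $0$.
\end{abstract}

\section{Introduction}

A similarity measure is useful for search, recommendation or classification if
the objects that it ranks closest to a query belong with that query. Measures
based on random walks can link objects that have no feature in common, which
makes them attractive for sparse data. The price is a parameter, the length of
the walk. A short walk reaches too few objects, and a long one drifts away from
the class of the query.

For data given by non-negative feature vectors, Wang, Saniee, Kennedy and
White~\cite{WSKW} introduced the graph diffusion similarity of order $k$, in a
forward, a reversed and a normalized variant. In their experiments the ranking
first improves with $k$ and then deteriorates. The best order is about $2$ for
dense embeddings and $4$ or $5$ for sparse tf-idf vectors. They conjectured that
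this behavior is general, and asked for an explicit relation between sparsity
and the best order.

For graphs with clusters, it is an old observation that a walk first
equilibrates within the clusters and later between them~\cite{SA}.
Maggioni and Murphy~\cite{MM} give a range of times at which Euclidean distances
between diffusion profiles separate clusters. The guarantee closest to ours is
that of Zhu, Lattanzi and Mirrokni~\cite{ZLM}: personalized PageRank approximately
recovers a cluster if its conductance times its internal mixing time is
sufficiently small. In terms of the spectral gap, this condition carries a
logarithm of the volume of the cluster. Spectral clustering needs no such
logarithm~\cite{PSZ}.

On the negative side, the hard instance in~\cite{ZLM} limits the conductance of
the set returned by PageRank. Chan, Kwok and Lau~\cite{CKL} show that local
partitioning by random walks, PageRank or heat kernels fails on a noisy
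hypercube. Green, Balakrishnan and Tibshirani~\cite{GBT} show that PageRank fails
on long thin density clusters. To our knowledge, no exact threshold has been
published for ranking by diffusion when every class is an expander and the
leakage between classes tends to zero.

In this paper we find such a threshold for the similarities of~\cite{WSKW},
judged by the error curve used there. The logarithm turns out to be necessary
for these similarities, and the quantity inside it is the sparsity of the
feature matrix.

\subsection{Key Contributions}

All results are asymptotic and concern the clustered families defined in
Section~\ref{sec:setup}. The lower bounds are stated for the eigenvalue bounds
$\lambda=4(D-1)/D^2$, $D=3,4,\dots$

\begin{itemize}[leftmargin=*]
\item
We give a window of orders that work on every clustered family. Its left end is
an explicit multiple of the logarithm of the sparsity. Its right end is the
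inverse of the leakage for the reversed variant, and is smaller by the row-sum
ratio for the forward variant.

\item
We construct data sets on which all orders outside the window, enlarged by a
factor $1\pm\eps$, fail at once. Thus the constants at both ends are exact. When
the enlarged window is empty, no order works. Mixing orders with non-negative
weights does not help, even if the weights are chosen for each query with
knowledge of the labels.

\item
We show that the failure occurs with three classes, and also, at a larger
leakage, with classes of equal size. It cannot occur for the reversed variant
with two classes.
\end{itemize}

Several tools come from elsewhere. The constant at the left end is the entropy
bound of Gou\"ezel, Math\'eus and Maucourant~\cite{GMM} for random walks on
groups, and we adapt their convexity argument; Ozawa~\cite{Oz} uses a related
argument on Ramanujan graphs. Reducing mixing to escape from small sets is in
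the spirit of Basu, Hermon and Peres~\cite{BHP}. Our examples contain the
Ramanujan graphs of Marcus, Spielman and Srivastava~\cite{MSS}, which we analyze
through non-backtracking walks, following Lubetzky and Peres~\cite{LP}.

\subsection{Organization of the Paper}

Section~\ref{sec:setup} defines the similarities and the data sets under study.
Section~\ref{sec:window} states the results, and Section~\ref{sec:examples}
constructs the hard examples. Section~\ref{sec:discussion} lists what remains
open. The proofs are in the appendix.

\section{Graph Diffusion Similarity on Clustered Data}\label{sec:setup}

Let $W=(w_{is})$ be a non-negative $n\times m$ matrix with positive row sums $p_i$
and positive column sums $q_s$, and let $P$ and $Q$ be the diagonal matrices of
these sums. We view $W$ as a weighted bipartite graph $\mathcal B$ on $n$ objects
and $m$ features. Two steps of the random walk on $\mathcal B$ form a
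\textit{round}, with transition matrix
\[
S=P^{-1}WQ^{-1}W^T .
\]
Following~\cite{WSKW}, the forward and reversed similarities of order $k\ge1$ are
$g^{(k)}(i,j)=S^k(i,j)$ and $r^{(k)}(i,j)=S^k(j,i)$. The normalized similarity is
the forward similarity of $P^{-1}W$. All three coincide when the row sums are
equal, so the case $\rho=1$ below covers the normalized variant.

Put $\pi_i=p_i/\sum_jp_j$. On $L^2(\pi)$ the matrix $S$ is self-adjoint and
positive semidefinite, with eigenvalues $1=\lambda_1\ge\lambda_2\ge\dots\ge0$ and
orthonormal eigenvectors $v_1=1,v_2,\dots$ The function
$K_k(i,j)=S^k(i,j)/\pi_j$ is symmetric, and
\begin{equation}\label{eq:variants}
r^{(k)}(i,j)=\pi_iK_k(i,j),\qquad g^{(k)}(i,j)=\pi_jK_k(i,j).
\end{equation}

A \textit{reversed mixture} is a similarity $\sum_{k\ge1}\alpha_k(i)r^{(k)}(i,j)$
with $\alpha_k(i)\ge0$ and $\sum_k\alpha_k(i)=1$. The weights may depend in any
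way on the query $i$, the data and the labels. Forward mixtures are defined
likewise. Apart from the position of the query itself, personalized PageRank and
the heat kernel of $S$ rank as forward mixtures, and their degree-normalized
versions rank as reversed mixtures.

The objects are divided into classes $V_1,\dots,V_c$. For $0<f\le1$, list the
$\lceil nf\rceil$ objects most similar to a query, breaking ties arbitrarily.
The \textit{error curve} $E(f)$ is the proportion of listed objects outside the
class of the query, averaged over all queries. The optimal curve $\Eopt(f)$ is
that of a ranking which always lists the class of the query first.

We measure \textit{sparsity} by
\[
\tr S=\sum_{i,s}\frac{w_{is}^2}{p_iq_s}.
\]
If $W$ is binary with $d$ ones in each row, then $\tr S=m/d$, the reciprocal of
the fraction of non-zero entries. For one-hot categorical data this is the
average number of categories of an attribute. To measure \textit{leakage}, put
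$\omega_a=\pi(V_a)$ and let
\[
F_k(a,b)=\frac1{\omega_a}\sum_{i\in V_a,\ j\in V_b}\pi_iS^k(i,j)
\]
be the probability of moving from class $a$ to class $b$ in $k$ rounds.

Fix $c\ge2$, $\lambda\in(0,1)$ and $\rho\in(0,1]$. A \textit{clustered family} is
a sequence of data sets with $c$ classes, connected $\mathcal B$ and $n\to\infty$,
together with positive numbers $\sigma\to\infty$ and $\phi\to0$, such that
$\min_a|V_a|/n$ is bounded away from zero and
\[
\frac{\min_ip_i}{\max_ip_i}\ge\rho,\qquad
\tr S\le\sigma,\qquad
\min_aF_1(a,a)\ge1-\phi,\qquad
\lambda_{c+1}\le\lambda .
\]
The last two conditions say that the classes are well separated and contain no
further clusters. Limits are taken along the sequence, and the order $k$ may vary
along it. A similarity \textit{succeeds} if $E(f)-\Eopt(f)\to0$ for every fixed
$f$. Finally, with natural logarithms, define
\begin{equation}\label{eq:kstar}
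H(\lambda)=4\sqrt{1-\lambda}\,\artanh\sqrt{1-\lambda},
\qquad k_*=\frac{\log\sigma}{H(\lambda)} .
\end{equation}

\section{The Window of Orders}\label{sec:window}

We begin with the guarantee against which the lower bound is measured. It
assumes no random model, and $n$ does not appear in it.

\begin{theorem}\label{th:window}
Fix $\eps\in(0,1)$. On every clustered family,
\begin{align*}
r^{(k)}\text{ succeeds if }\ &(1+\eps)k_*\le k\le(1-\eps)/\phi,\\
g^{(k)}\text{ succeeds if }\ &(1+\eps)k_*\le k\le(1-\eps)\rho/\phi .
\end{align*}
\end{theorem}

For an integer $D\ge3$ put $\Lambda_D=4(D-1)/D^2$, so that
$H(\Lambda_D)=\frac{2(D-2)}{D}\log(D-1)$. Our main result shows that for these
values of $\lambda$, nothing can be guaranteed outside the window.

\begin{theorem}\label{th:lower}
Fix an integer $D\ge3$, and fix $\rho\in(0,1]$, $t>0$ and $\eps\in(0,1)$. There
exist $c$, $f_0>0$ and a clustered family with $\lambda=\Lambda_D$ and
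$\phi k_*=t$ such that the following holds for each fixed $f\le f_0$ and all
large $n$. We have $\Eopt(f)=0$, but
\[
E(f)\ge1-\eps
\]
for every reversed mixture that uses no order $k$ with
$(1-\eps)k_*\le k\le(1+\eps)/\phi$, and for every forward mixture that uses no
order $k$ with $(1-\eps)k_*\le k\le(1+\eps)\rho/\phi$.

One can also take $c=3$, if the bound $1-\eps$ on $E(f)$ is replaced by a positive
constant depending on $\eps$ and $\rho$.
\end{theorem}

If $t>1$ and $\eps$ is small, Theorem~\ref{th:lower} excludes no order. So for
$\lambda=\Lambda_D$ there is a sharp threshold at
\begin{equation}\label{eq:threshold}
\phi\log\sigma=H(\lambda).
\end{equation}
Below it by any fixed factor, an explicit order of the reversed similarity
succeeds on every clustered family. Above it by any fixed factor, the error of
every order and every mixture can be arbitrarily close to $1$ at small $f$. For
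the forward similarity the threshold is $\rho H(\lambda)$. In particular, for
$\rho<t<1$ we obtain data on which the reversed variant succeeds and no forward
mixture does.

For any other $\lambda$, the examples with $\Lambda_D\le\lambda$ still apply. They
place the threshold for the reversed variant between $H(\lambda)$ and
$H(\Lambda_D)$.

The classes in Theorem~\ref{th:lower} have different sizes, and $f_0$ is small.
At a leakage larger by a constant factor, neither feature is needed.

\begin{theorem}\label{th:equal}
Fix an integer $D\ge3$, an even $c\ge4$ and $t>4c$. There is a clustered family
with $c$ classes of equal size, $\rho=1$, $\lambda=\Lambda_D$ and $\phi k_*=t$ such
that, for each fixed $f\le1/c$, every mixture has $E(f)\ge1-2/c-o(1)$.
\end{theorem}

Here $\Eopt(f)=0$, and a random ranking has expected error $1-1/c$. The next
statement shows that the classes in these examples are easy to recover by other
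means, and that three classes are needed to defeat the reversed variant.

\begin{proposition}\label{prop:spectral}
On every clustered family the similarity $\sum_{a=1}^cv_a(i)v_a(j)$ succeeds.
If $c=2$, then $r^{(k)}$ succeeds whenever $k\ge\log\sigma/\log(1/\lambda)$.
\end{proposition}

The first assertion is a form of the standard guarantee for spectral
clustering~\cite{PSZ}. All four statements are proved in the appendix.

\section{Examples on Sparse Data}\label{sec:examples}

Each class will be a sparse expander, and a few features of small weight will be
shared between classes. Before the walk has spread over its own class, it reaches
a typical object almost only through the shared features. We choose these
features to favor a wrong class. Above the threshold, they already carry enough
mass to keep that class ahead by the time the walk has spread.

\subsection{The Construction}

We use the following theorem~\cite{MSS}. For $D\ge3$ and every
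$N\in\{D,2D,4D,\dots\}$ there is a connected $D$-regular bipartite graph, with $N$
vertices on each side, whose adjacency eigenvalues other than $\pm D$ have
absolute value at most $2\sqrt{D-1}$. Such a graph is called Ramanujan.

Take $L$ identical \textit{groups} of classes. Class $a$ is specified by a size
$n_a\in\{D,2D,4D,\dots\}$, a row sum $\bar p_a>0$ and a number $\xi_a\in[0,1]$. The
sizes tend to infinity in fixed proportions, and all other parameters are fixed.
Put $\sigma=n$, $\lambda=\Lambda_D$ and $\phi=t/k_*$, and take $n$ large enough that
$\phi<1$. An object of class $a$ has the following features.
\begin{itemize}[leftmargin=*]
\item The class has $n_a$ private features, joined to its objects by a Ramanujan
graph with biadjacency matrix $A_a$. Each edge has weight $\bar p_a(1-\phi)/D$.
\item Each group has one feature, on which the object has weight
$\bar p_a\phi\,\xi_a$.
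\item There is one global feature, on which the object has weight
$\bar p_a\phi\,(1-\xi_a)$.
\end{itemize}
Thus each row has at most $D+2$ non-zero entries out of $n+L+1$.

Let $\zeta=\sum_a\omega_a\xi_a$, which lies in $(0,1)$ in all our examples. Write
$\chi_{ab}=1$ if $a$ and $b$ are in the same group, and $\chi_{ab}=0$ otherwise.
Then
\[
S=(1-\phi)S_0+\phi G,
\]
where $S_0$ is block diagonal with blocks $A_aA_a^T/D^2$, and
$G(i,j)=\Gamma_1(a,b)\pi_j$ for $i\in V_a$ and $j\in V_b$, with
\[
\Gamma_1(a,b)=\frac{L\chi_{ab}\xi_a\xi_b}{\zeta}+\frac{(1-\xi_a)(1-\xi_b)}{1-\zeta}.
\]
Clearly $\tr S\le n$ and $F_1(a,a)\ge1-\phi$. On functions with mean zero in every
class, $G$ vanishes and $S_0$ has norm at most $\Lambda_D$. Hence
$\lambda_{c+1}\le\Lambda_D$. In the examples below the shared features connect all
the classes, so we obtain clustered families.

Let $\Gamma_h(a,b)$ be the value of $G^h(i,j)/\pi_j$ on $V_a\times V_b$. Put
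$\mu_1=\sum_a\omega_a\xi_a^2/\zeta$ and $\mu_0=(\mu_1-\zeta)/(1-\zeta)$, so that
$0\le\mu_0\le\mu_1\le1$. For $h\ge1$,
\begin{equation}\label{eq:gamma}
\Gamma_h(a,b)=1+\mu_0^{h-1}\frac{(\xi_a-\zeta)(\xi_b-\zeta)}{\zeta(1-\zeta)}
+\mu_1^{h-1}\frac{\xi_a\xi_b}{\zeta}(L\chi_{ab}-1).
\end{equation}
For $h=1$ this is a rearrangement. The three terms for $h=1$ are $1$, $\mu_0$ and
$\mu_1$ times the kernels of three mutually orthogonal projections: onto the
constants, onto $\xi-\zeta$, and onto the products of $\xi$ with mean-zero
functions of the group. This gives the formula for all $h$. In particular, for
$a$ and $b$ in the same group,
\begin{equation}\label{eq:difference}
\Gamma_h(a,b)-\Gamma_h(a,a)=\frac{\xi_b-\xi_a}{\zeta}
\left[(L-1)\xi_a\mu_1^{h-1}+\frac{\xi_a-\zeta}{1-\zeta}\mu_0^{h-1}\right].
\end{equation}
We say that $b$ \textit{shadows} $a$ with \textit{strength} $\Delta>0$ if
\eqref{eq:difference} is non-negative for all $h\ge1$ and equals
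$\Delta/\omega_a$ for $h=1$.

\subsection{Three Choices of Parameters}

Let $\delta$ be a small power of $1/2$.

\textbf{Example 1: many classes.}
Take $L=1/\delta$ groups. Each consists of a main class, with $\bar p=1$ and
$\xi=\delta$, and a satellite class, with $\bar p=1/\rho$ and $\xi=1$. The
satellite has $\delta^2$ times as many objects as the main class. The satellites
have total $\pi$-mass $\alpha=\delta^2/(\rho+\delta^2)$, and
$\zeta=\alpha+\delta(1-\alpha)$. For a main class $a$ and its satellite $b$,
expression \eqref{eq:difference} equals
\[
\frac{1-\delta}{\zeta}
\left[(1-\delta)\mu_1^{h-1}-\frac{\delta^2}{\rho}\mu_0^{h-1}\right].
\]
This is positive for all $h$ once $\delta^2/\rho<1-\delta$. Since
$\omega_a=(1-\alpha)\delta$ and $\zeta/\delta\to1$, every main class is shadowed by
its satellite with strength tending to $1$ as $\delta\to0$.

\textbf{Example 2: three classes.}
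Take $L=1$, sizes in the proportions $\delta^3:\delta:1$, row sums $(1/\rho,1,1)$
and $\xi=(1,\delta,0)$. As $\delta\to0$ we have $\omega_2/\delta\to1$ and
$\zeta/\delta^2\to1$. So class $1$ shadows class $2$ with strength
\[
\frac{\omega_2(1-\delta)(\delta-\zeta)}{\zeta(1-\zeta)}\longrightarrow1 .
\]

\textbf{Example 3: equal classes.}
Take $L=1$ and an even number $c\ge4$ of classes, with equal sizes and equal row
sums. Let $\xi_1=1$ and $\xi_c=0$. Give half of the other classes $\xi=3/4$ and
the rest $\xi=1/4$. Then $\zeta=1/2$, and each of these $c-2$ classes is shadowed
by class $1$ or class $c$ with strength $1/(4c)$.

\section{Discussion and Future Work}\label{sec:discussion}

For clustered data, \eqref{eq:kstar} is an explicit relation between sparsity and
order of the kind requested in~\cite{WSKW}. When $t<1$ and $\delta$ is small,
Example~1 displays the two phases reported there in an extreme form. At small $f$,
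the error of the reversed similarity falls from nearly $1$ to $0$ around $k_*$,
and returns to nearly $1$ around $1/\phi$. The two phases are not universal,
however. When $t>1$ the error can stay near $1$ at all orders. With two classes
the reversed ranking does not deteriorate at large orders in exact arithmetic,
although its scores converge to a constant.

Our results assume vanishing leakage, so they do not predict the small orders
observed on particular benchmarks. We have not determined the exact threshold
when $\lambda$ is not one of the $\Lambda_D$, nor the behavior at equality in
\eqref{eq:threshold}. For an even number $c\ge4$ of equal classes, with $\rho=1$ and
$\lambda=\Lambda_D$, we know only that the critical value of $\phi k_*$ lies between
$1$ and $4c$. Finally, our examples use weighted features, and the threshold for
binary data might be larger.

\newpage
\begin{thebibliography}{99}

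\bibitem{BHP}
R.~Basu, J.~Hermon, and Y.~Peres.
Characterization of cutoff for reversible Markov chains.
\emph{Annals of Probability}, 45, 2017.

\bibitem{CKL}
S.~O. Chan, T.~C. Kwok, and L.~C. Lau.
Random walks and evolving sets: faster convergences and limitations.
arXiv:1507.02069, 2015.

\bibitem{GMM}
S.~Gou\"ezel, F.~Math\'eus, and F.~Maucourant.
Sharp lower bounds for the asymptotic entropy of symmetric random walks.
arXiv:1209.3378, 2012.

\bibitem{GBT}
A.~Green, S.~Balakrishnan, and R.~J. Tibshirani.
Statistical guarantees for local spectral clustering on random neighborhood
graphs. arXiv:1911.09714, 2019.

\bibitem{LP}
E.~Lubetzky and Y.~Peres.
Cutoff on all Ramanujan graphs.
\emph{Geometric and Functional Analysis}, 26:1190--1216, 2016.

\bibitem{MM}
M.~Maggioni and J.~M. Murphy.
Learning by unsupervised nonlinear diffusion. arXiv:1810.06702, 2018.

\bibitem{MSS}
A.~W. Marcus, D.~A. Spielman, and N.~Srivastava.
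Interlacing families I: bipartite Ramanujan graphs of all degrees.
\emph{Annals of Mathematics}, 182:307--325, 2015.

\bibitem{Oz}
N.~Ozawa.
An entropic proof of cutoff on Ramanujan graphs. arXiv:2009.00837, 2020.

\bibitem{PSZ}
R.~Peng, H.~Sun, and L.~Zanetti.
Partitioning well-clustered graphs: spectral clustering works!
\emph{SIAM Journal on Computing}, 46, 2017.

\bibitem{SA}
H.~A. Simon and A.~Ando.
Aggregation of variables in dynamic systems.
\emph{Econometrica}, 29:111--138, 1961.

\bibitem{WSKW}
C.~Wang, I.~Saniee, W.~S. Kennedy, and C.~A. White.
A new family of near-metrics for universal similarity. arXiv:1707.06903, 2017.

\bibitem{ZLM}
Z.~A. Zhu, S.~Lattanzi, and V.~Mirrokni.
Local graph clustering beyond Cheeger's inequality. arXiv:1304.8132, 2013.

\end{thebibliography}

\newpage
\section*{Appendix: proofs of the results of Section~\ref{sec:window}}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

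The \textit{kernel} of an $n\times n$ matrix $M$ is the function $M(i,j)/\pi_j$. Let
$|M|_1$ and $|M|_2$ be its $L^1$ and $L^2$ norms under $\pi\otimes\pi$, and let
$\|M\|$ be the operator norm on $L^2(\pi)$. Then $|M|_2$ is the Hilbert--Schmidt
norm, and it bounds both $|M|_1$ and $\|M\|$.

In a clustered family $\pi_i\ge\rho/n$. Hence the $\omega_a$ are bounded away from
zero. Also, by Markov's inequality, if $|M|_1\to0$ then the kernel of $M$ is
uniformly $o(1)$ outside a set of $o(n^2)$ pairs.

\subsection*{Basic Properties}

Call a triple $(i,j,l)$ an \textit{inversion} if $j$ is in the class of $i$, $l$ is
not, and the query $i$ scores $l$ at least as high as $j$.

\begin{proposition}\label{prop:inversions}
A similarity with $o(n^3)$ inversions succeeds.
\end{proposition}

\begin{proof}
Suppose that the list of $i$ contains $e_i$ more wrong objects than an optimal
list. Then at least $e_i$ wrong objects are in the list and at least $e_i$ correct
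objects are outside it. This gives $e_i^2$ inversions. By Cauchy--Schwarz,
\[
0\le E(f)-\Eopt(f)\le\frac1{n^2f}\sum_ie_i
\le\frac1f\Big(\frac1{n^3}\sum_ie_i^2\Big)^{1/2}\to0 .\qedhere
\]
\end{proof}

Let $\Pi$ be the orthogonal projection onto the functions that are constant on
each class, and let $\Theta$ be the projection onto the span of $v_1,\dots,v_c$.
The following estimate is standard; see~\cite{PSZ}.

\begin{proposition}\label{prop:projection}
We have $|\Pi-\Theta|_2^2\le2c\phi/(1-\lambda)$ and $\lambda_c\ge1-c\phi$.
\end{proposition}

\begin{proof}
The functions $u_a=1_{V_a}/\sqrt{\omega_a}$ are an orthonormal basis of the range
of $\Pi$, and
\[
\phi\ge1-F_1(a,a)=\langle u_a,(I-S)u_a\rangle\ge(1-\lambda)\|(I-\Theta)u_a\|_2^2 .
\]
Summing over $a$ gives $c-\tr\Pi\Theta\le c\phi/(1-\lambda)$, and
$|\Pi-\Theta|_2^2=2c-2\tr\Pi\Theta$. By Ky Fan's principle,
$\sum_{a\le c}(1-\lambda_a)\le\sum_a\langle u_a,(I-S)u_a\rangle\le c\phi$.
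\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:spectral}]
The kernel of $\Pi$ is at least $1$ within classes and is $0$ between classes. By
Proposition~\ref{prop:inversions}, the kernel of any $M$ with $|M-\Pi|_2\to0$
therefore succeeds. The first assertion is the case $M=\Theta$.

For $c=2$ take $M=\Theta+\lambda_2^{-k}S^k(I-\Theta)$. Its kernel is
$1+\lambda_2^{-k}(K_k-1)$, which ranks as $r^{(k)}$ does. Since
$\sigma\lambda^k\le1$, $k\to\infty$ and $\lambda_2\to1$,
\[
|M-\Theta|_2^2\le\lambda_2^{-2k}\sigma\lambda^{2k-1}
\le\lambda_2^{-2k}\lambda^{k-1}\to0 .\qedhere
\]
\end{proof}

\subsection*{The Left End of the Window}

We first bound the probability of staying in a set on which the walk has small
norm. Let $R$ be a transition matrix on a finite set, reversible for a probability
measure $\nu$. For a subset $U$ let $R_U=1_UR1_U$. In the next proposition, norms
and inner products refer to $\nu$.

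\begin{proposition}\label{prop:exit}
Suppose that $\|R_U\|\le1/\cosh\theta$ with $\theta>0$. If $u$ is a probability
density, $T\ge1$ is an integer and $0<\eta<1/2$, then
\[
\|R_U^Tu\|_1\le e(T+1)\,\|u\|_2^{2\eta}
\exp\big(-2\eta T(\theta\tanh\theta-\eta\theta^2)\big),
\]
where $R_U^T$ is the $T$th power of $R_U$.
\end{proposition}

\begin{proof}
Put $\gamma=1/(1-\eta)$, $\beta=2/\gamma-1=1-2\eta$ and
$\kappa=\cosh(\beta\theta)/\cosh\theta$. The derivative of $\cosh\beta x$ with
respect to $\cosh x$ is $\beta\sinh(\beta x)/\sinh x$. It decreases for $x>0$,
because $x\coth x$ increases. The tangent line at $x=\theta$ therefore gives
$\cosh\beta x\le C_1\cosh x+C_2$ for all real $x$, where
\[
C_1=\frac{\beta\sinh\beta\theta}{\sinh\theta}>0,\qquad
C_2=\cosh\beta\theta-C_1\cosh\theta .
\]
Here $C_2\ge0$, since $\beta\tanh\beta\theta\le\tanh\theta$. Substituting
$e^x=y/y'$ yields
\[
y^{1+\beta}(y')^{1-\beta}+y^{1-\beta}(y')^{1+\beta}\le C_1\big(y^2+(y')^2\big)+2C_2yy'
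\]
for $y,y'>0$, and by continuity for $y,y'\ge0$.

Let $\psi\ge0$ be supported on $U$ and put $y=\psi^{\gamma/2}$, so that
$\psi=y^{1+\beta}$ and $\psi^{\gamma-1}=y^{1-\beta}$. Sum the last inequality over
pairs of states $v,v'$ with the symmetric weights $\nu(v)R(v,v')/2$. We get
\begin{equation}\label{eq:range}
\langle R\psi,\psi^{\gamma-1}\rangle\le C_1\|y\|_2^2+C_2\langle y,Ry\rangle
\le\Big(C_1+\frac{C_2}{\cosh\theta}\Big)\|y\|_2^2=\kappa\|\psi\|_\gamma^\gamma .
\end{equation}

Now let $z=\kappa(1+1/T)>\|R_U\|$ and $\psi=\sum_{h\ge0}z^{-h}R_U^h(1_Uu)$. Then
$\psi=1_Uu+z^{-1}R_U\psi$. Pair this identity with $\psi^{\gamma-1}$. H\"older's
inequality and \eqref{eq:range} give
\[
\|\psi\|_\gamma\le\frac{\|u\|_\gamma}{1-\kappa/z}=(T+1)\|u\|_\gamma .
\]
All terms of the series are non-negative, so
\[
\|R_U^Tu\|_1\le z^T\|\psi\|_\gamma\le e(T+1)\kappa^T\|u\|_\gamma .
\]
Finally, $\|u\|_\gamma\le\|u\|_1^{1-2\eta}\|u\|_2^{2\eta}$ by interpolation, and
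$\log\kappa\le-2\eta\theta\tanh\theta+2\eta^2\theta^2$ because $(\log\cosh)''\le1$.
\end{proof}

Next we show that beyond $k_*$, the similarity of most pairs depends only on
their classes, up to $o(1)$.

\begin{proposition}\label{prop:mixing}
On a clustered family, if $k\ge(1+\eps)k_*$ for a fixed $\eps>0$, then
$|S^k-\Pi S^k\Pi|_1\to0$.
\end{proposition}

\begin{proof}
If $\theta_0>0$ satisfies $\cosh^2\theta_0=1/\lambda$, then
$H(\lambda)=4\theta_0\tanh\theta_0$. Hence we can fix $0<\theta<\theta_0$ and
$0<\eta<1/2$ with
\begin{equation}\label{eq:choice}
4(1+\eps/2)(\theta\tanh\theta-\eta\theta^2)>H(\lambda).
\end{equation}
Put $k_1=\lceil(1+\eps/2)k_*\rceil$, $k_2=k-k_1$ and $T=2k_1-1$.

Let $R$ be the one-step walk on $\mathcal B$. Its stationary measure $\nu$ is
proportional to the weighted degree and equals $\pi/2$ on objects. Let
$u_i=R(i,\cdot)/\nu$ be the density after one step from object $i$. The density
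after $h$ further steps is $R^hu_i$, and direct substitution gives
\begin{equation}\label{eq:trace}
\sum_i\pi_i\|u_i\|_{L^2(\nu)}^2=2\tr S\le2\sigma .
\end{equation}

Let $U_i$ be the set of vertices at which $\max_{0\le h\le T}R^hu_i>T^2$, and let
$U_i'$ be the set of objects in $U_i$. By Markov's inequality,
$\pi(U_i')\le2(T+1)/T^2\to0$. The walk $R$ is bipartite, $R^2$ acts on objects as
$S$, and $S\preceq\lambda I+\Theta$. Therefore, uniformly in $i$,
\[
\|R_{U_i}\|^2\le\|1_{U_i'}S1_{U_i'}\|
\le\lambda+\|\Theta-\Pi\|+\frac{\pi(U_i')}{\min_a\omega_a}=\lambda+o(1).
\]
So Proposition~\ref{prop:exit} eventually applies to every $U_i$.

Write $S^{k_1}=\Min+\Mout$, where $\Min(i,j)$ is the contribution of the paths that
lie in $U_i$ after each of their $2k_1$ steps. Row $i$ of $\Min$ has sum
$\|R_{U_i}^Tu_i\|_{L^1(\nu)}$. By Proposition~\ref{prop:exit}, \eqref{eq:trace} and
Jensen's inequality,
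\[
|\Min|_1\le e(T+1)(2\sigma)^\eta
\exp\big(-2\eta T(\theta\tanh\theta-\eta\theta^2)\big).
\]
By \eqref{eq:choice} this is $O(\log\sigma)$ times a fixed negative power of
$\sigma$. Thus $|\Min|_1\to0$.

Split the remaining paths according to the first step after which they are
outside $U_i$. At that time each of the $T+1$ parts has density at most $T^2$, and
applying $R$ does not increase the maximum of a density. Thus
$\Mout(i,j)\le(T+1)T^2\pi_j/2$, and $|\Mout|_2\le T^3$.

We now bound $|\cdot|_1$ for the three terms in
\[
S^k(I-\Theta)=\Mout S^{k_2}(I-\Theta)+\Min S^{k_2}-\Min S^{k_2}\Theta .
\]
The first contributes at most $T^3\lambda^{k_2}$, which tends to zero because
$k_2\ge\eps k_*/2-1$ and $T=O(k_*)$. The second contributes $|\Min|_1$. The third
has kernel $\sum_{a\le c}\lambda_a^{k_2}(\Min v_a)(i)\,v_a(j)$, up to sign. Since
$0\le\Min\le S^{k_1}$ entrywise, Cauchy--Schwarz gives
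\[
\|\Min v_a\|_1\le|\Min|_1^{1/2}
\Big(\sum_{i,j}\pi_iS^{k_1}(i,j)v_a(j)^2\Big)^{1/2}=|\Min|_1^{1/2}.
\]
So the third term contributes at most $c|\Min|_1^{1/2}$, and
$|S^k(I-\Theta)|_1\to0$. To finish, note that $S^k\Theta=\Theta S^k\Theta$ and
$|\Theta S^k\Theta-\Pi S^k\Pi|_2\le2|\Theta-\Pi|_2\to0$.
\end{proof}

\subsection*{The Right End of the Window}

\begin{proposition}\label{prop:dominance}
Fix $0<x<1$. On a clustered family, if $k\to\infty$ and $k\phi\le x$, then
$F_k(a,a)\ge1-x$, and $F_k(b,a)\le xF_k(a,a)+o(1)$ for all $b\ne a$.
\end{proposition}

\begin{proof}
Since $I-S^h\preceq h(I-S)$, we have $F_h(a,a)\ge1-h\phi$ for every $h$. This gives
the first claim.

Fix an integer $J$ so large that $x'=x/(1-x/J)<1$, and put $h=\lfloor k/J\rfloor$.
The spectrum of $S$ lies in $[0,1]$, so
\[
\|S^k-S^{Jh}\|\le\max_{0\le y\le1}y^h(1-y)\to0 .
\]
We have $\Theta S^{Jh}\Theta=(\Theta S^h\Theta)^J$, and hence
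$\|\Pi S^k\Pi-(\Pi S^h\Pi)^J\|\to0$ by Proposition~\ref{prop:projection}. In the
basis of class indicators, $\Pi S^h\Pi$ has matrix $F_h$. Therefore
$F_k=F_h^J+o(1)$ entrywise.

The diagonal entries of $F_h$ are at least $1-x/J$. So $F_h=(1-x/J)I+(x/J)M$ for a
stochastic matrix $M$, and
\[
F_h^J=\sum_{j\ge0}\beta_jM^j,\qquad
\beta_j=\binom Jj(x/J)^j(1-x/J)^{J-j}.
\]
These weights satisfy $\beta_{j+1}\le x'\beta_j$, and thus $\beta_{j+l}\le x'\beta_j$
for all $l\ge1$. Let $e_l$ be the probability that the chain $M$ started at $b$
first visits $a$ at time $l$. Decomposing at this visit,
\[
F_h^J(b,a)=\sum_{l\ge1}e_l\sum_{j\ge0}\beta_{j+l}M^j(a,a)\le x'F_h^J(a,a).
\]
Hence $\limsup\big(F_k(b,a)-xF_k(a,a)\big)\le x'-x$. Now let $J\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:window}]
Let $x=1-\eps$ in the reversed case and $x=(1-\eps)\rho$ in the forward case. On
$V_a\times V_b$ the kernel of $\Pi S^k\Pi$ equals
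$F_k(a,b)/\omega_b=F_k(b,a)/\omega_a$. Consider the triples with $i,j$ in the same
class and $l$ in another. By Propositions~\ref{prop:mixing}
and~\ref{prop:dominance}, all but $o(n^3)$ of them satisfy
\[
K_k(i,j)\ge1-x-o(1),\qquad K_k(i,l)\le\big(x+o(1)\big)K_k(i,j).
\]
By \eqref{eq:variants} and $\pi_l\le\pi_j/\rho$, these triples are eventually not
inversions. Proposition~\ref{prop:inversions} completes the proof.
\end{proof}

\subsection*{Analysis of the Examples}

We need an upper bound on typical transition probabilities in a Ramanujan graph
that holds for all orders at once.

\begin{proposition}\label{prop:ramanujan}
Fix $D\ge3$ and $\eps\in(0,1)$. Let $A$ be the $N\times N$ biadjacency matrix of a
$D$-regular bipartite Ramanujan graph, and let $M=AA^T/D^2$. As $N\to\infty$, there
is a set of $N^2-o(N^2)$ pairs $(i,j)$ on which, uniformly,
\begin{align*}
NM^k(i,j)&\le1+o(1)&&\text{for all }k\ge1,\\
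NM^k(i,j)&\le N^{-\Omega(1)}&&\text{for all }k\le(1-\eps)\log N/H(\Lambda_D).
\end{align*}
\end{proposition}

\begin{proof}
Let $B_h(i,j)$ be the probability that a uniformly random non-backtracking path of
length $2h$ from object $i$ ends at $j$. Lifting the walk to the $D$-regular tree
gives
\[
M^k=\sum_{h=0}^ky_k(h)B_h ,
\]
where $y_k(h)$ is the probability that the walk on the tree is at distance $2h$
from its start after $2k$ steps.

Orient the tree so that every vertex has one parent and $D-1$ children. The depth
of the walk is a random walk $Y$ on $\mathbb Z$, started at $0$, which increases
with probability $(D-1)/D$. For $h\ge1$, the descendants of the start form a
fraction $(D-1)/D$ of the sphere of radius $2h$. By radial symmetry,
\begin{equation}\label{eq:tree}
y_k(h)\le\tfrac32\Pr(Y_{2k}=2h).
\end{equation}

Let $X$ be the adjacency matrix divided by $2\sqrt{D-1}$, and let $\mathcal U_l$
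be the Chebyshev polynomials of the second kind. The usual three-term recurrence
shows that the non-backtracking paths of length $l\ge2$ are counted by
\[
(D-1)^{l/2}\Big(\mathcal U_l(X)-\frac{\mathcal U_{l-2}(X)}{D-1}\Big).
\]
There are $D(D-1)^{l-1}$ such paths from each vertex, and $|\mathcal U_l|\le l+1$ on
$[-1,1]$. So $B_h$ has norm at most $(2h+1)(D-1)^{-h}$ on mean-zero functions of
the objects, and
\begin{equation}\label{eq:nb}
\frac1{N^2}\sum_{i,j}\big(NB_h(i,j)-1\big)^2\le N(2h+1)^2(D-1)^{-2h}.
\end{equation}

Put $h_0=\frac12\log_{D-1}N$ and $w=(\log N)^{1/6}$. Each of the following
properties holds for all but $o(N^2)$ pairs.
\begin{enumerate}[label=(\roman*)]
\item $B_h(i,j)=0$ for all $h\le h_0-w$. Indeed, a ball of radius $2(h_0-w)$ has
$O(N(D-1)^{-2w})$ vertices.
\item $\sum_{|h-h_0|<w}NB_h(i,j)\le w^2$. Indeed, the average of this sum over all
pairs is at most $2w+1$.
\item $\sup_{h\ge h_0+w}NB_h(i,j)\le1+o(1)$. Indeed, the sum of \eqref{eq:nb} over
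these $h$ is $O(h_0^2(D-1)^{-2w})=o(1)$.
\end{enumerate}
Consider a pair with all three properties. If $|h-h_0|<w$, then $y_k(h)=0$ for
$k<h$. For $k\ge h$, \eqref{eq:tree} and the bound on the largest binomial
probability give $y_k(h)=O(k^{-1/2})=O(h_0^{-1/2})$. Hence, for every $k$,
\[
NM^k(i,j)\le O(w^2h_0^{-1/2})+1+o(1)=1+o(1).
\]
If $k\le(1-\eps)\log N/H(\Lambda_D)$, then $k=O(h_0)$, and $Y_{2k}$ has mean
$2k(D-2)/D\le2(1-\eps)h_0$. By \eqref{eq:tree} and Hoeffding's inequality, for
large $N$,
\[
NM^k(i,j)\le\tfrac32w^2\Pr(Y_{2k}>2h_0-2w)\le N^{-\Omega(1)} .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:shadow}
In the construction of Section~\ref{sec:examples}, suppose that $b$ shadows $a$ with
strength $\Delta$, and that $\bar p_a\le\bar p_b$. Let $\tau=1$ for reversed mixtures
and $\tau=\bar p_a/\bar p_b$ for forward mixtures. Fix $\eps\in(0,1)$, $\eta>0$ and
$0<f\le n_b/n$. Consider the mixtures in which every order satisfies
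\begin{equation}\label{eq:bad}
k<(1-\eps)k_*\qquad\text{or}\qquad k\phi\Delta\ge(1+\eta)\tau .
\end{equation}
Uniformly over these mixtures, the error at $f$, averaged over the queries in
$V_a$, is $1-o(1)$.
\end{proposition}

\begin{proof}
The blocks of $S_0$ are doubly stochastic and $G$ is constant on blocks, so
$S_0G=GS_0=G$. Therefore
\[
S^k=(1-\phi)^kS_0^k+\sum_{h=1}^k\binom kh\phi^h(1-\phi)^{k-h}G^h .
\]
Let $i,j\in V_a$ and $l\in V_b$. Then $S_0^k(i,l)=0$ and $\pi_j=\omega_a/n_a$. Also
$\Gamma_h(a,b)-\tau\Gamma_h(a,a)\ge\Gamma_h(a,b)-\Gamma_h(a,a)\ge0$ for all $h\ge1$.
Dropping the terms with $h\ge2$, we obtain
\begin{equation}\label{eq:wrong}
K_k(i,l)-\tau K_k(i,j)\ge\frac{(1-\phi)^k}{\omega_a}
\Big(k\phi\Delta-\tau n_aS_0^k(i,j)\Big).
\end{equation}

Apply Proposition~\ref{prop:ramanujan} to class $a$, with $\eps/2$ in place of
$\eps$, and call the pairs that it provides typical. Note that
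$\log n_a=\log\sigma+O(1)$. For a typical pair and large $n$, the right side of
\eqref{eq:wrong} is positive for all $k$ in \eqref{eq:bad} at once. In the first
case $k\phi\Delta\ge t\Delta/k_*=\Omega(1/\log n)$, while
$n_aS_0^k(i,j)\le n^{-\Omega(1)}$. In the second case $n_aS_0^k(i,j)<1+\eta$.

By \eqref{eq:variants}, each of these orders scores every $l\in V_b$ strictly above
$j$, and so does every mixture of them. Since $\lceil nf\rceil\le n_b$, the object
$j$ is not in the list of $i$. Thus the lists of the queries in $V_a$ contain only
$o(n^2)$ correct entries in total, out of $n_a\lceil nf\rceil=\Omega(n^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Use Example~1 with $\delta$ so small that $\delta^2<\eps$ and $(1+\eps)\Delta>1$. Put
$\eta=(1+\eps)\Delta-1$, and let $f_0$ be the proportion of objects in the smallest
class. Then $\Eopt(f)=0$ for $f\le f_0$. For a main class and its satellite we have
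$\bar p_a/\bar p_b=\rho$, so every order allowed in the theorem satisfies
\eqref{eq:bad}. The main classes contain a fraction $1/(1+\delta^2)>1-\eps$ of the
objects. Proposition~\ref{prop:shadow} now gives $E(f)\ge1-\eps$ for large $n$.

For three classes, the same argument applied to Example~2 gives
$E(f)\ge n_2/n-o(1)$, where $n_2/n=\delta/(1+\delta+\delta^3)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:equal}]
Use Example~3, in which $\Delta=1/(4c)$ and $\tau=1$. Since $t\Delta>1$, we can fix
$\eps,\eta>0$ with $(1-\eps)t\Delta\ge1+\eta$. Then every $k\ge1$ satisfies
\eqref{eq:bad}. Proposition~\ref{prop:shadow} applies to each of the $c-2$ shadowed
classes and gives $E(f)\ge1-2/c-o(1)$ for every fixed $f\le1/c$.
\end{proof}

\end{document}
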